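# Lower Bounds for Hybrid MKNF with Classical Negation When the Well-founded Model Always Exists

Claude

*Autonomous unpublished manuscript*

## Abstract

The general procedure for computing the well-founded model of a hybrid MKNF knowledge base with classical negation ends in an exponential guess-and-check phase. We ask whether this phase can be removed for a fixed rule base that has a well-founded model on every database, and we prove three results for the empty ontology. First, one such rule base is not equivalent to any function-free logic program under the well-founded semantics, even with calls to arbitrary oracles that receive unary and binary relations over the constants. Second, on ordered databases such rule bases express every property in coFewP, so their well-founded models are in general intractable unless P = FewP. Third, without an order they decide all stratified-definable satisfiability problems with at most $f(n)$ solutions if and only if $f$ is bounded, where $f\ge1$ is computable and nondecreasing.

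## 1 Introduction

Combining Description Logics (DLs) with Logic Programming lets a single knowledge base reason under both the open-world and the closed-world assumption. Hybrid MKNF [18] is a tight combination of this kind, with a well-founded semantics due to Knorr, Alferes and Hitzler [14]. Unlike a normal logic program, a hybrid MKNF knowledge base may lack a well-founded model, and deciding whether it has one is intractable [16]. Sheela, Rey and De Grancey [19] recently added classical negation to the rules, obtaining the language hMKNF¬, and gave a three-phase procedure for its well-founded model. They regard the last phase, guess-and-check, as unavoidable. They also state, without proof, that a translation into a logic program with DL oracle predicates cannot support it.

Suppose that every taxiway segment of an airport must be used in one of two opposite directions, and that certain triples of directions clash. With classical negation this can be written as follows:

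$$\mathbf K\,\mathsf{use}(X)\leftarrow \mathbf K\,\mathsf{ok},\ \mathbf K\,\mathsf{opp}(X,Y),\ \mathbf{not}\ \mathsf{use}(Y). \tag{1}$$

$$\mathbf K\,\neg\mathsf{use}(Z)\leftarrow \mathbf K\,\mathsf{clash}(X,Y,Z),\ \mathbf K\,\mathsf{use}(X),\ \mathbf K\,\mathsf{use}(Y). \tag{2}$$

$$\mathbf K\,q\leftarrow \mathbf K\,\mathsf{mark}(X),\ \mathbf K\,\mathsf{use}(X). \tag{3}$$

Here $\mathsf{ok}$ is a validity check on the data, and $q$ asks whether a marked direction is in use. In such an application the rules are fixed and the facts change. A designer will want a guarantee that the well-founded model exists whatever the facts are. We call a rule base with this guarantee *dependable*.

One could hope that guess-and-check is needed only for rule bases that are not dependable. The known hardness results leave this open, because they concern the existence of models, which is a trivial question for a dependable rule base. We show that the hope fails already for the empty ontology. The contributions are the following.

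- **(i)** Rules (1)–(3), with a stratified definition of $\mathsf{ok}$ and $\mathsf{opp}$, have exactly one model on every database. Yet a well-founded logic program that computes $q$ on databases with $2n$ constants needs $\Omega(n)$ variables in some rule, or predicates of arity $\Omega(n)$. This holds even if it may call arbitrary oracles on unary and binary relations over the constants. No complexity assumption is used (Section 3).
- **(ii)** On ordered databases, a dependable rule base can test any polynomial-time search problem with polynomially many solutions for unsolvability. Unless P = FewP, no polynomial-time operator can therefore replace guess-and-check on dependable rule bases (Section 4.2).
- **(iii)** Without an order we find the exact limit, for problems defined by stratified rules. Every constant bound on the number of solutions can be handled, and no unbounded computable nondecreasing bound can (Section 4.3).

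### 1.1 Three-valued semantics for MKNF

We recall the part of [14, 19] that we need. A *literal* is an atom $A$ or its classical negation $\neg A$. An *interpretation pair* $(M,N)$ consists of sets of first-order interpretations with $\emptyset\ne N\subseteq M$, under the standard name assumption.

For a ground literal $\ell$, the formula $\mathbf K\ell$ is true in $(M,N)$ if $\ell$ holds throughout $M$. It is false if $\ell$ fails somewhere in $N$, and undefined otherwise. The value of $\mathbf{not}\ \ell$ is obtained by exchanging true and false. With $\mathbf f<\mathbf u<\mathbf t$, a rule holds if the value of its head is at least the least value in its body.

A pair $(M,N)$ is a *three-valued model* if it satisfies the knowledge base and is maximal in the following sense. Take any other pair $(M',N')$ with $M\subseteq M'$ and $N\subseteq N'$, and with $M'=N'$ if $M=N$. Then the knowledge base fails when $\mathbf K$ is evaluated in $(M',N')$ and $\mathbf{not}$ in $(M,N)$.

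A model is *total* if $M=N$. It is the *well-founded model* if $M_1\subseteq M$ and $N\subseteq N_1$ for every three-valued model $(M_1,N_1)$.

### 1.2 Hybrid MKNF with classical negation

An hMKNF¬ knowledge base consists of an ontology and a finite set of DL-safe rules
$$\mathbf K\,h\leftarrow \mathbf K\,a_1,\dots,\mathbf K\,a_i,\ \mathbf{not}\ b_1,\dots,\mathbf{not}\ b_j$$
over function-free literals. It has the same models as its ground instantiation [14, 19]. **All knowledge bases below have the empty ontology and do not use equality.** DL-safety then means that every variable of a rule occurs in its positive body.

Phase 1 of the procedure in [19] iterates a well-founded operator, and Phase 2 adds unit propagation. If neither yields a model, Phase 3 tests all $3^{|U|}$ assignments to the set $U$ of undecided modal atoms.

## 2 Dependable Rule Bases

A *rule base* $\mathcal P$ is a finite set of rules together with a *schema*, which is a finite set of predicates that occur in no rule head. A *database* $D$ is a finite set of positive facts over the schema, whose constants do not occur in $\mathcal P$. We write $\|D\|$ for the number of its constants. It is *ordered* if a distinguished predicate $\le$ linearly orders them.

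**Definition 2.1.** A rule base $\mathcal P$ is *dependable* if $(\emptyset,\mathcal P\cup D)$ has a well-founded model for every database $D$.

For a set $X$ of ground literals, the *reduct* by $X$ is formed by discarding each ground rule that contains some $\mathbf{not}\ b$ with $b\in X$, and deleting the remaining $\mathbf{not}$-atoms. Let $G(X)$ be the least set of literals closed under this reduct. A set of literals is *consistent* if it contains no pair $A,\neg A$.

**Definition 2.2 (Stable pair).** A pair $(T,Q)$ of sets of ground literals is *stable* if $T=G(Q)$, $Q=G(T)$, $T\subseteq Q$, and $Q$ is consistent. We write $(T,Q)\sqsubseteq(T',Q')$ if $T\subseteq T'$ and $Q\supseteq Q'$.

The set $T$ contains the true literals and $Q$ those that are not false. The next lemma is the empty-ontology case of the stable partitions of [16, 19].

**Lemma 2.1.** *The map $(T,Q)\mapsto(\mathrm{Mod}(T),\mathrm{Mod}(Q))$ is a bijection from stable pairs to three-valued models. The well-founded model exists if and only if there is a $\sqsubseteq$-least stable pair, and it is then the image of that pair.*

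*Proof.* See Appendix B.1. ∎

Our rule bases begin with a *preprocessor*. This is a stratified program without classical negation whose predicates occur in no head of the remaining rules. By induction on strata, its atoms have their usual two-valued meaning in every stable pair, so the remaining rules may treat them as facts. We use two standard results.

- **(F1)** Stratified programs compute every first-order query. On ordered databases they compute every isomorphism-invariant polynomial-time query [1].
- **(F2)** For a fixed polynomial-time verifier, an input can be turned in polynomial time into a CNF formula whose satisfying assignments correspond bijectively to the accepted witnesses, and from which these can be read off. This is the parsimonious Cook–Levin reduction.

## 3 Translations into Logic Programs with Oracle Calls

A DL reasoner receives concept and role assertions, that is, unary and binary relations. We keep only this feature and allow the reasoner to be arbitrary.

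**Definition 3.1 (Oracle procedure).** Let $\Delta$ consist of the constants of $D$ and finitely many extra constants belonging to the procedure. *Oracle formulas* extend first-order logic with equality over $\Delta$ by calls
$$\Omega\,uv\,(\psi_1,\dots,\psi_s).$$
Here $\Omega$ is any isomorphism-closed class of finite structures with $s$ binary relations. The call binds $u$ and $v$. For given values of the other variables, it is true if $\Delta$ with the relations $\{(u,v):\psi_i\}$ belongs to $\Omega$. Formulas may name the extra constants only. The *width* of a formula is the largest number of free variables in a subformula.

An *oracle procedure of width $k$* stores relations over $\Delta$, starting with those of $D$. In each step it evaluates an oracle formula of width at most $k$ over the stored relations and stores the result. Its next formula and its final output depend only on $\|D\|$ and on the truth values of the sentences evaluated so far.

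There is no time bound, and $\Omega$ need not be decidable. Calls can count individuals. They can also ask whether an ontology that does not mention the data constants, extended by positive and negated assertions, entails a given assertion. Concepts and queried individuals are passed as subsets of the diagonal.

Now take a function-free logic program with such calls, with at most $k$ variables per rule and predicates of arity at most $k$. Each stage of its alternating fixpoint is defined from earlier stages by an oracle formula of width $O(k)$, and convergence is tested by a sentence. Its well-founded answers are thus produced by an oracle procedure of width $O(k)$. A lower bound for oracle procedures therefore applies however these answers are obtained, including by SLG resolution with oracle calls [2].

We complete rules (1)–(3) over the schema $\{\preceq,\mathsf{clash},\mathsf{mark}\}$.

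**Definition 3.2.** A database is *regular* if the following hold.

- (a) The relation $\preceq$ is a total preorder on the constants, and each of its equivalence classes has two elements. The classes are called *segments*, and the two elements of a segment are *opposite*.
- (b) Every $\mathsf{clash}$ triple is strictly increasing. Within a product of three segments that contains a $\mathsf{clash}$ triple, replacing one entry by its opposite always changes membership in $\mathsf{clash}$.
- (c) The triples of segments that carry a $\mathsf{clash}$ triple, viewed as vectors over $\mathbb F_2$, are the rows of an invertible square matrix.

Let $\mathcal P_{\mathrm{lin}}$ consist of rules (1)–(3) and a preprocessor that derives $\mathsf{ok}$ exactly on regular databases and defines $\mathsf{opp}(X,Y)$ as $X\ne Y\wedge X\preceq Y\preceq X$. Appendix B.3 shows that this preprocessor exists. The hard databases come from the following matrices.

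**Lemma 3.1.** *There is $\delta>0$ such that, for all large $n$, some invertible $n\times n$ matrix over $\mathbb F_2$ has three ones in each row and the following property. Every sum of $s$ distinct rows, $1\le s\le\delta n$, has at least $\max(2,s/2)$ ones.*

*Proof.* See Appendix B.2. ∎

**Theorem 3.1.** *For every database $D$, the knowledge base $(\emptyset,\mathcal P_{\mathrm{lin}}\cup D)$ has exactly one three-valued model, and this model is total. Moreover, there is $\varepsilon>0$ such that for all large $n$ there are databases $D^0,D^1$ with $2n$ constants for which:*

1. *$\mathbf Kq$ is true for $D^0$ and false for $D^1$;*
2. *every oracle procedure of width at most $\varepsilon n$ gives the same output on $D^0$ and $D^1$.*

*Proof.* See Appendix B.3. ∎

In particular, $\mathcal P_{\mathrm{lin}}$ has no data-independent translation into a well-founded logic program with such oracle calls. The linear bound is optimal, since $2n+1$ variables describe a database with $2n$ constants up to isomorphism.

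The restriction on the oracles is also necessary. An arbitrary oracle could be handed the whole database if it accepted ternary relations, or if the translation could create a new individual for each $\mathsf{clash}$ triple.

## 4 Search Problems Decided by the Well-founded Model

The query of Section 3 can be answered by Gaussian elimination. We now ask how hard the queries of dependable rule bases can be.

**Definition 4.1.** An *encoding* is a stratified program that defines a CNF formula $\varphi_D$ for each database $D$. The variables and clauses of $\varphi_D$ are tuples of constants, and the program defines these two sets and the positive and negative occurrence relations. A *solution* is a satisfying assignment.

The encoding is *$f$-sparse* if $\varphi_D$ always has at most $f(\|D\|)$ solutions. A dependable rule base *decides* it on $D$ if $\mathbf Kq$ is true in the well-founded model exactly when $\varphi_D$ is unsatisfiable.

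The usual guess-and-check program does not do this. It has no model if there is no solution, and it has incomparable minimal models if there are two. We need one least model that accounts for all solutions at once, and we store them in its undefined atoms.

### 4.1 Support Systems

**Definition 4.2.** A *support system* is a finite set $V$ of *tokens* with a set of *requirements* $(x,S)$, where $x\in V$ and $S\subseteq V$. A set $Z\subseteq V$ is *closed* if $Z\cap S\neq\emptyset$ for every requirement $(x,S)$ with $x\in Z$.

Unions of closed sets are closed. Suppose that a preprocessor lists the tokens in $\mathsf{tok}$, the requirements in $\mathsf{req}$, and the members of the required sets in $\mathsf{in}$. Consider the following rules, whose variables stand for tuples:

$$
\begin{aligned}
&\mathbf K w\leftarrow\mathbf{not}\ w. &&\mathbf K\neg w\leftarrow\mathbf K\,\mathsf{big}.\\
&\mathbf K z(X)\leftarrow\mathbf K\,\mathsf{tok}(X),\ \mathbf K w,\ \mathbf{not}\ \mathsf{out}(X). \quad&&\mathbf K\,\mathsf{hit}(S)\leftarrow\mathbf K\,\mathsf{in}(Y,S),\ \mathbf K z(Y).\\
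&\mathbf K\,\mathsf{out}(X)\leftarrow\mathbf K\,\mathsf{tok}(X),\ \mathbf{not}\ z(X). &&\mathbf K\,\mathsf{some}\leftarrow\mathbf K z(X).\\
&\mathbf K\,\mathsf{out}(X)\leftarrow\mathbf K\,\mathsf{req}(X,S),\ \mathbf{not}\ \mathsf{hit}(S). &&\mathbf K q\leftarrow\mathbf{not}\ \mathsf{some}.
\end{aligned}\tag{4}
$$

The atom $\mathsf{big}$ is defined from $z$ and the preprocessor by further negation-free rules with fresh head predicates. A set $Z$ is *admissible* if it is closed and the facts $z(x)$, $x\in Z$, do not derive $\mathsf{big}$.

**Lemma 4.1.** *The stable pairs of this rule base correspond bijectively to the admissible sets, and $\sqsubseteq$ corresponds to $\supseteq$. Hence the well-founded model exists if and only if there is a greatest admissible set. In that model $\mathbf Kq$ is true if this set is empty, and undefined otherwise.*

*Proof.* See Appendix B.4. ∎

### 4.2 Ordered Databases

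When several solutions are stored together, their pieces can recombine into assignments that are not solutions. The next lemma controls this using only local requirements and a bound on cardinality. Its tokens are transitions of products of two automata, each of which checks a clause or computes a hash value. In a small closed set most hash automata must be injective, which forces every transition that an automaton uses to come from a real solution.

**Lemma 4.2.** *Given a CNF formula $\varphi$ and $k\ge1$, one can construct a support system and a number $L$, in time polynomial in $|\varphi|$ and $k$, with the following property. If $\varphi$ has at most $k$ solutions, then there is a greatest closed set of size at most $L$, and it is empty if and only if $\varphi$ is unsatisfiable. The number $L$ is polynomial in $|\varphi|$ and $k$.*

*Proof.* See Appendix B.5. ∎

Recall that FewP is the class of languages accepted by nondeterministic polynomial-time machines with polynomially many accepting paths [3]. It contains UP.

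**Theorem 4.1.** *If $f$ is a polynomial, then every $f$-sparse encoding is decided on all ordered databases by some dependable rule base. Consequently, for every isomorphism-invariant coFewP property of ordered databases, some dependable rule base makes $\mathbf Kq$ true on exactly those ordered databases that have the property.*

**Corollary 4.1.** *Unless P = FewP, there is a dependable rule base whose well-founded model cannot be computed in time polynomial in the data, although some three-valued model always can.*

*Proof of both statements.* See Appendix B.6. ∎

The difficulty thus lies entirely in finding the least model. The following upper bound shows that a hardness assumption about problems with few solutions is necessary.

**Proposition 4.1.** *Suppose that a polynomial-time algorithm finds the solution of every CNF formula that has exactly one. Then the well-founded model of every dependable rule base is computable in time polynomial in the data.*

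*Proof.* See Appendix B.6. ∎

Proving Corollary 4.1 from P ≠ NP alone would therefore show that such an algorithm implies P = NP. The consequence known to us is only NP = RP [20].

### 4.3 Arbitrary Databases

The hashing in Lemma 4.2 reads the variables in a fixed order. Without an order, a different construction handles any constant number of solutions, and this is best possible.

**Theorem 4.2.** *Let $f:\mathbb N\to\mathbb N$ be computable and nondecreasing, with $f\ge1$. The following are equivalent.*

1. *Every $f$-sparse encoding is decided on all databases by some dependable rule base.*
2. *The function $f$ is bounded.*

*Proof.* See Appendix B.7. ∎

## 5 Discussion and Related Works

Table 1 places the results among the earlier statements about the general computation of well-founded models. Several papers enlarge the class of knowledge bases handled by polynomial-time operators [12, 13, 17]. By Corollary 4.1, no such operator covers all dependable rule bases unless P = FewP. By Theorem 3.1, no operator whose iteration is an oracle procedure of bounded width covers them, regardless of complexity assumptions.

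| Aspect | Liu and You [16] | Sheela et al. [19] | This paper |
|---|---|---|---|
| Well-founded model | May fail to exist | May fail to exist | Exists on every database |
| Obstacle to polynomial time | Deciding existence is intractable | Example where Phases 1 and 2 fail | All of coFewP, with an order |
| Translation with oracle calls | — | Stated not to support Phase 3 | Width $\Omega(n)$, for all binary oracles |

*Table 1: Comparison with earlier results.*

The closest ideas come from finite model theory. Kolaitis [15] showed that definitions with exactly one solution capture UP ∩ coUP on ordered structures. A dependable rule base needs only a least model, and Lemma 4.2 uses this freedom to handle polynomially many solutions.

The databases of Section 3 are variants of the multipedes of Gurevich and Shelah [10], which defeat finite-variable logic with counting. Dawar, Hella and Kolaitis [5] separated implicit definability from finite-variable logic. Dawar and Khan [6] obtained a linear bound for counting logic from random linear systems. DL oracles are binary quantifiers, which are stronger than counting, and our invariance argument is a strategy in Hella's bijective game for such quantifiers [11]. What we add is such a strategy, with linearly many variables, on uniquely solvable systems. Closing a system under short sums of rows is a technique from proof complexity [9].

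In Section 4, the use of one model that is always available resembles saturation in disjunctive programs [8]. The hash functions are the usual polynomial fingerprints, and hashing a small set injectively goes back at least to [7]. The greedy choice of variables in Appendix B.7 is a standard argument for Bondy's theorem [4].

## 6 Conclusion and Future Work

Guaranteeing that the well-founded model exists on all data does not remove the need for Phase 3. Translations with binary oracles over the constants fail unconditionally, and polynomial-time operators fail unless P = FewP. Without an order, the number of solutions that dependable rule bases can always handle is exactly a constant.

We have not determined their exact power on ordered databases. It contains coFewP. It is contained in coNP, because $\mathbf Kq$ is true in the well-founded model exactly when it is true in all stable pairs. Whether the polynomial bound of Theorem 4.1 can be raised remains open.

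## References

1. S. Abiteboul, R. Hull, V. Vianu. *Foundations of Databases*. Addison-Wesley, 1995. Chapters 15 and 17.
2. J. J. Alferes, M. Knorr, T. Swift. Query-driven procedures for hybrid MKNF knowledge bases. *ACM Trans. Comput. Log.* 14(2), 2013.
3. E. Allender, R. Rubinstein. P-printable sets. *SIAM J. Comput.* 17(6), 1988.
4. J. A. Bondy. Induced subsets. *J. Combin. Theory B* 12, 1972.
5. A. Dawar, L. Hella, P. Kolaitis. Implicit definability and infinitary logic in finite model theory. *ICALP*, 1995.
6. A. Dawar, K. Khan. Constructing hard examples for graph isomorphism. arXiv:1809.08154.
7. M. Fredman, J. Komlós, E. Szemerédi. Storing a sparse table with O(1) worst case access time. *J. ACM* 31(3), 1984.
8. T. Eiter, G. Gottlob. On the computational cost of disjunctive logic programming: propositional case. *Ann. Math. Artif. Intell.* 15, 1995.
9. D. Grigoriev. Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. *Theoret. Comput. Sci.* 259, 2001.
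10. Y. Gurevich, S. Shelah. On finite rigid structures. *J. Symb. Log.* 61(2), 1996.
11. L. Hella. Logical hierarchies in PTIME. *Inf. Comput.* 129(1), 1996.
12. J. Ji, F. Liu, J.-H. You. Well-founded operators for normal hybrid MKNF knowledge bases. *Theory Pract. Log. Program.* 17, 2017.
13. S. Killen, W. Gao, J.-H. You. Expanding the class of polynomial time computable well-founded semantics for hybrid MKNF. *ASPOCP*, CEUR-WS 3437, 2023.
14. M. Knorr, J. J. Alferes, P. Hitzler. Local closed world reasoning with description logics under the well-founded semantics. *Artif. Intell.* 175, 2011.
15. P. Kolaitis. Implicit definability on finite structures and unambiguous computations. *LICS*, 1990.
16. F. Liu, J.-H. You. Three-valued semantics for hybrid MKNF knowledge bases revisited. *Artif. Intell.* 252, 2017.
17. F. Liu, J.-H. You. Alternating fixpoint operator for hybrid MKNF knowledge bases as an approximator of AFT. arXiv:2105.11071.
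18. B. Motik, R. Rosati. Reconciling description logics and rules. *J. ACM* 57(5), 2010.
19. A. Raveendran Nair Sheela, C. Rey, F. De Grancey. Hybrid MKNF with classical negation in the rule component. *ICLP*, 2026. arXiv:2607.21202.
20. L. Valiant, V. Vazirani. NP is as easy as detecting unique solutions. *Theoret. Comput. Sci.* 47, 1986.

## A Examples

**Example A.1 (The role of ok).** Take four segments with directions $(v,0)$ and $(v,1)$. For each triple of segments, let the directions with odd sum clash. The matrix is $J+I$, where $J$ is the all-one matrix, and it is its own inverse over $\mathbb F_2$. The database is regular, and the only model uses the four directions $(v,0)$.

Now keep just three segments and their one equation. If $\mathsf{ok}$ were asserted, there would be exactly four models, all total, and no well-founded model. The preprocessor prevents this by withholding $\mathsf{ok}$.

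**Example A.2 (Storing solutions).** Apply the construction of Appendix B.7 with $k=1$ to $(x\vee y)\wedge(\neg x\vee y)\wedge(x\vee\neg y)$. The admissible sets are $\emptyset$ and $\{\emptyset,\{x\},\{y\}\}$. The second gives the well-founded model, in which $\mathbf Kq$ is undefined.

Deleting the last clause creates a second solution. For $k=1$ there are then two maximal admissible sets and no well-founded model. For $k=2$, the subsets of $\{x,y\}$ and of $\{\neg x,y\}$ form the greatest admissible set.

## B Proofs

### B.1 Proof of Lemma 2.1

For a nonempty set $M$ of interpretations, let $\mathrm{Lit}(M)$ be the set of ground literals of the knowledge base's language that hold throughout $M$. This set is consistent. Distinct ground atoms can be interpreted independently, so $\mathrm{Lit}(\mathrm{Mod}(X))=X$ for consistent $X$.

Evaluate $\mathbf K$ in $(M',N')$ and $\mathbf{not}$ in $(M,N)$. A rule holds exactly when a true body gives a true head and a non-false body gives a non-false head. So all rules hold if and only if

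$$\mathrm{Lit}(M')\text{ is closed under the reduct by }\mathrm{Lit}(N),\ \text{ and }\ \mathrm{Lit}(N')\text{ under the reduct by }\mathrm{Lit}(M).\tag{5}$$

Let $(M,N)$ be a model, and put $T=\mathrm{Lit}(M)$ and $Q=\mathrm{Lit}(N)$. Then $T\subseteq Q$, so $G(Q)\subseteq G(T)$. By (5), $G(Q)\subseteq T$ and $G(T)\subseteq Q$.

Hence $M'=\mathrm{Mod}(G(Q))$ and $N'=\mathrm{Mod}(G(T))$ form an interpretation pair that contains $(M,N)$ componentwise and satisfies (5). Also $M'=N'$ if $M=N$. Maximality gives $(M',N')=(M,N)$. Thus $(T,Q)$ is stable and is mapped to $(M,N)$.

Conversely, let $(T,Q)$ be stable, with image $(M,N)$. By (5), this pair satisfies the rules. Any $(M',N')$ satisfying (5) has $\mathrm{Lit}(M')\supseteq G(Q)=T$ and $\mathrm{Lit}(N')\supseteq G(T)=Q$. So $M'\subseteq M$ and $N'\subseteq N$, which proves maximality.

Finally, for consistent sets we have $X\subseteq X'$ if and only if $\mathrm{Mod}(X')\subseteq\mathrm{Mod}(X)$. This gives injectivity and the claim about the well-founded model. ∎

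### B.2 Proof of Lemma 3.1

Let $n\ge5$. For each column $v$, draw nine rows independently. Each has a one in its *anchor* $v$ and in two further distinct columns, chosen uniformly one after the other.

*Rank.* Fix a vector $x$ of weight $w\ge1$. A row anchored in the support of $x$ is orthogonal to $x$ with probability
$$\frac{2(w-1)(n-w)}{(n-1)(n-2)}\le\min\Big(\frac{2w}{n},\frac23\Big).$$
There are $9w$ such rows. The probability that the rank is less than $n$ is therefore at most
$$\sum_{w\ge1}\Big(\frac{en}{w}\Big)^{w}\Big(\frac{2w}{n}\Big)^{w}\Big(\frac23\Big)^{8w}<\sum_{w\ge1}4^{-w}=\frac13 .$$

*Expansion.* Let $\delta\le1/6$, and fix $s\le\delta n$ of the rows, with $a$ distinct anchors. Reveal their $2s$ random columns in turn. Call a column a *repeat* if it is one of these anchors or has already been revealed. Given the past, this happens with probability at most $3s/(n-2)\le6s/n$.

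If the rows cover fewer than $7s/4$ columns, there are more than $a+s/4$ repeats. This has probability at most $4^s(6s/n)^{a+s/4}$. At most $2^{9s}n^a/a!$ sets of $s$ rows have $a$ anchors. Summing over $a$ and $s$ bounds the failure probability by
$$\sum_{1\le s\le\delta n}2^{11s}\Big(\frac{6s}{n}\Big)^{s/4}\sum_a\frac{(6s)^a}{a!}\le\sum_{s\ge1}\big(2^{11}e^6(6\delta)^{1/4}\big)^s .$$
This is less than $1/3$ for small $\delta$.

Fix an outcome in which neither failure occurs, and keep $n$ linearly independent rows. If $s\le\delta n$ of them cover $m\ge7s/4$ columns, then at least $2m-3s\ge s/2$ columns are covered exactly once. Their number is also at least two: it is three for $s=1$, we have $m\ge4$ for $s=2$, and $s/2>1$ for $s\ge3$. ∎

### B.3 Proof of Theorem 3.1

*The preprocessor.* Conditions (a) and (b) and the relation $\mathsf{opp}$ are first-order. Condition (c) is a polynomial-time property of the ordered structure whose elements are the segments, so (F1) gives a stratified program for it. Run this program on the preimages of its input relations, adding rules that close each derived relation under replacing an argument by its opposite. By induction on strata, every derived relation is the preimage of the corresponding relation on segments.

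*Exactly one model.* If $D$ is not regular, rules (1)–(3) derive nothing, and there is a unique stable pair, with $T=Q$.

Let $D$ be regular, let $(T,Q)$ be stable, and put $Y=\{a:\mathsf{use}(a)\in Q\}$. If $Y$ missed a segment, rule (1) would put both of its $\mathsf{use}$-atoms into $T\subseteq Q$. So $Y$ meets every segment. By rule (2) and consistency, $Y$ contains no $\mathsf{clash}$ triple.

By (c), every segment occurs in some row. If $Y$ contained a whole segment, it would contain two triples over that row that differ in one entry, and by (b) one of them would clash. So $Y$ selects exactly one element of each segment.

Label the elements of each segment $0$ and $1$. Avoiding all clashes is then a linear system with an invertible matrix, so exactly one selection $Y$ is possible. It determines $Q$, and $T=G(Q)=Q$. Conversely, this selection gives a stable pair. Lemma 2.1 yields the first assertion.

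*The databases.* Take the matrix of Lemma 3.1. The constants are $(v,i)$ for $v\in[n]$ and $i\in\mathbb F_2$, preordered by $v$. For each row with ones in columns $v_1<v_2<v_3$, the triples $((v_1,i_1),(v_2,i_2),(v_3,i_3))$ with $i_1+i_2+i_3=1$ clash. In $D^b$, the only marked constant is $(1,b)$.

Both databases are regular, and their models use the constants $(v,0)$. This proves item 1.

*Short vectors.* Put $r=\delta n$ and assume $r\ge2$. Call $t\in\mathbb F_2^n$ *short* if it is a sum of at most $r/2$ distinct rows. The zero vector and all rows are short, and no unit vector is.

We use the following closure property:

$$\text{if }t,t'\text{ are short and }t+t'\text{ has weight at most }r/4,\text{ then }t+t'\text{ is short.}\tag{6}$$

Indeed, $t+t'$ is a sum of $s\le r$ distinct rows, and Lemma 3.1 gives $s/2\le r/4$.

For $1\in S\subseteq[n]$, call $\alpha:S\to\mathbb F_2$ *safe* if $\alpha(1)=1$ and $\alpha\cdot t=0$ for every short $t$ supported in $S$. The map $1\mapsto1$ is safe. So is every restriction of a safe map to a set containing $1$.

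**Claim.** *If $\alpha$ is safe on $S$ and $|S|+2\le r/4$, then $\alpha$ extends to some $g\in\mathbb F_2^n$ whose restriction to $S\cup\{u,v\}$ is safe for all $u,v$.*

Let $E$ be the set of short vectors with at most two ones outside $S$. We must solve the linear system $g|_S=\alpha$ and $g\cdot t=0$ for $t\in E$. It is unsolvable only if some sum $t$ of members of $E$ is supported in $S$ and has $\alpha\cdot t=1$. It suffices to show that every such sum supported in $S$ is short.

Represent each summand by an edge on the vertex set $([n]\setminus S)\cup\{*\}$. The edge joins the summand's ones outside $S$, with $*$ replacing any missing endpoint. Every vertex other than $*$ has even degree, and hence so does $*$. The edges therefore split into closed trails.

Add the summands trail by trail, in the order of traversal. Each partial sum has at most two ones outside $S$, so its weight is at most $r/4$. By (6) and induction, each partial sum is short. This proves the claim.

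*Indistinguishability.* A safe map $\alpha$ acts on constants by $(v,i)\mapsto(v,i+\alpha(v))$, and it fixes the extra constants. Call tuples $\bar a,\bar b$ *linked* if $\bar b=\alpha(\bar a)$ for some safe $\alpha$ defined on the segments of $\bar a$. A relation $R^0$ over $D^0$ *agrees* with a relation $R^1$ over $D^1$ if $\bar a\in R^0\Leftrightarrow\bar b\in R^1$ for all linked tuples.

Equality and $\preceq$ agree. The $\mathsf{mark}$ relations agree because $\alpha(1)=1$. The $\mathsf{clash}$ relations agree because rows are short.

Let $k+3\le r/4$. We show by induction that a formula of width at most $k$ over agreeing relations defines agreeing relations. Atoms and Boolean connectives are immediate.

Consider an oracle call whose free variables have linked values $\bar a,\bar b$. We may take the linking map to have a domain of size at most $k+1$. The claim gives a vector $g$, which acts as a permutation $\pi$ of $\Delta$. For all $c,d\in\Delta$, the tuples $(\bar a,c,d)$ and $(\bar b,\pi c,\pi d)$ are linked. By induction, $\pi$ is an isomorphism between the two structures passed to the oracle, so the answers coincide. The same permutation handles first-order quantifiers.

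Empty tuples are linked, so every sentence has the same value in both runs. The runs thus choose the same formulas and return the same output. Item 2 follows with $\varepsilon=\delta/5$. ∎

### B.4 Proof of Lemma 4.1

For $Z\subseteq V$, let $H(Z)$ be the closure of the database, the preprocessor's facts and $\{z(x):x\in Z\}$ under the remaining rules without $\mathbf{not}$. Define
$$T_Z=H(\emptyset)\cup\{\mathsf{out}(x):x\in V\setminus Z\}\cup\{q\mid Z=\emptyset\},$$
$$Q_Z=H(Z)\cup\{\mathsf{out}(x):x\in V\}\cup\{w,q\}.$$

Let $(T,Q)$ be stable, and put $Z=\{x:z(x)\in Q\}$. We have $w\in T$ if and only if $w\notin Q$. Since $T\subseteq Q$, this forces $w\in Q\setminus T$. So $T$ contains no $z$-atom and does not contain $\mathsf{some}$. It follows that $Q=G(T)=Q_Z$.

The equation $T=G(Q)$ says that $\mathsf{out}(x)\in T$ exactly when $x\notin Z$ or $Z$ misses a set required by $x$. The equation $Q=G(T)$ says that $x\in Z$ exactly when $\mathsf{out}(x)\notin T$. Hence $Z$ is closed and $T=T_Z$. As $w\in Q$, consistency gives $\mathsf{big}\notin H(Z)$. So $Z$ is admissible.

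Conversely, let $Z$ be admissible. The same calculations give $G(Q_Z)=T_Z$ and $G(T_Z)=Q_Z$. Clearly $T_Z\subseteq Q_Z$. The only negative literal that occurs in the rules is $\neg w$, and it is not in $Q_Z$. So $(T_Z,Q_Z)$ is stable.

The claims about $\sqsubseteq$ and $q$ can be read off from the definitions of $T_Z$ and $Q_Z$. ∎

### B.5 Proof of Lemma 4.2

Let $\varphi$ have $n$ variables and $m$ clauses. We may assume $n\ge1$, by adding a variable with a unit clause. Let $p$ be the least prime with $p\ge\max(m,16k^4n^4)$.

*Automata.* We use a family of $a=p+m\le2p$ deterministic automata. Each reads an assignment $y\in\{0,1\}^n$ bit by bit, and its transitions may depend on the position.

- For each $c\in\mathbb F_p$ there is a *hash automaton*. It starts in state $0\in\mathbb F_p$, moves from $s$ to $cs+\beta$ on bit $\beta$, and accepts in every state.
- For each clause there is a two-state *clause automaton*. It records whether a true literal of the clause has been read, and accepts if so.

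Write $A(y)$ for the state of $A$ after the prefix $y$. Two distinct strings of equal length at most $n$ reach the same state in fewer than $n$ hash automata, because the corresponding values $c$ are roots of a nonzero polynomial of degree less than $n$.

A *step* of $A$ is a triple $(i,s,\beta)$, meaning that bit number $i$ is $\beta$ and is read in state $s$. We require $s$ to be initial if $i=1$, and the next state to be accepting if $i=n$.

*The support system.* For each ordered pair $(A,B)$ of automata, an *$(A,B)$-token of level $i$* is a tuple $(A,B,i,s,t,\beta)$ such that $(i,s,\beta)$ is a step of $A$ and $(i,t,\beta)$ is a step of $B$. Its *source* is $(s,t)$, and its *target* is the pair of next states. It has the following requirements:

- **(R1)** if $i>1$, some $(A,B)$-token of level $i-1$ whose target is its source;
- **(R2)** if $i<n$, some $(A,B)$-token of level $i+1$ whose source is its target;
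- **(R3)** the token $(B,A,i,t,s,\beta)$;
- **(R4)** for each automaton $B'$, some token $(A,B',i,s,t',\beta)$.

Put $L=k^2na^2$. The construction takes polynomial time.

Assume that $\varphi$ has at most $k$ solutions. Let $Z^+$ be the set of tokens each of whose two steps lies on the run of some solution. The two solutions may differ. For each $A$, $B$ and $i$ there are at most $k^2$ such tokens, so $|Z^+|\le L$. We shall prove:

$$\text{every closed set }Z\text{ with }|Z|\le L\text{ is contained in }Z^+.\tag{7}$$

This implies the lemma. The union of all such sets is closed and lies in $Z^+$, so it is the greatest of them. If $\varphi$ is unsatisfiable, then $Z^+$ is empty. If $y$ is a solution, its runs in all pairs of automata form a nonempty closed set of size $na^2\le L$.

*Proof of (7).* Fix $Z$. Let $Z_A$ be the set of steps of $A$ that occur in tokens of $Z$. By (R3), each of them occurs as a first component. Let $Y_i(A)$ be the set of strings of length $i$ whose run in $A$ uses only steps in $Z_A$. Say that $A$ is *injective at $i$* if $y\mapsto A(y)$ is injective on $Y_i(A)$.

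**Claim 1.** *Let $1\le i\le n$, and let $A$ be injective at $i-1$. Then for every $B$ we have $Y_i(A)\subseteq Y_i(B)$, and $Z$ contains at least $|Y_i(A)|$ many $(A,B)$-tokens of level $i$.*

Let $y\beta\in Y_i(A)$. By (R4), $Z$ contains a token $(A,B,i,A(y),t,\beta)$. Following (R1) back to level 1 gives a string $y'$ such that the joint run of $A$ and $B$ on $y'\beta$ lies in $Z$ and ends with this token.

Then $y'\in Y_{i-1}(A)$ and $A(y')=A(y)$, so $y'=y$. Hence $y\beta\in Y_i(B)$. Different strings $y\beta$ have different pairs $(A(y),\beta)$, so they give different tokens. This proves Claim 1.

**Claim 2.** *For $0\le i\le n$, at least $p-8k^4n^3i\ge p/2$ hash automata are injective at $i$.*

For $i=0$ all of them are. Let $i\ge1$, and consider the hash automata that are injective at $i-1$. By induction there are at least $p/2$. By Claim 1 they all have the same set $Y=Y_i(A)$, and
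$$\frac p2\cdot a\cdot|Y|\le|Z|\le k^2na^2 .$$
Since $a\le2p$, we get $|Y|\le4k^2n$. At most $\binom{|Y|}2n\le8k^4n^3$ of these automata send two members of $Y$ to the same state. The others are injective at $i$. This proves Claim 2.

Now fix an automaton $A$ that is injective at $n-1$. By Claim 1, $Y_n(A)\subseteq Y_n(B)$ for every clause automaton $B$. Every string in $Y_n(B)$ is accepted by $B$. Hence $Y_n(A)$ consists of solutions.

Take either step of any token in $Z$, and suppose it is a step of $B$. By (R3) and (R4), it is the second component of an $(A,B)$-token in $Z$. By (R1) and (R2), this token lies on a complete joint run inside $Z$. The string read by that run belongs to $Y_n(A)$, so it is a solution. This proves (7). ∎

### B.6 Proofs of Theorem 4.1, Corollary 4.1 and Proposition 4.1

*Theorem 4.1.* The preprocessor first checks whether $D$ is ordered. If not, it produces no tokens. Otherwise it produces the support system and the bound $L$ of Lemma 4.2, for $\varphi_D$ and $k=\max(1,f(\|D\|))$.

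This is possible by (F1). Tokens, required sets and the numbers $1,\dots,L+1$ are coded by tuples of fixed length over the constants of $D$ and two program constants. The preprocessor also produces a strict linear order $\mathsf{less}$ on tokens, the successor relation $\mathsf{next}$ on numbers, and predicates $\mathsf{one}$ and $\mathsf{over}$ that hold of $1$ and $L+1$ respectively. Add the rules (4) and

$$
\begin{aligned}
\mathbf K\,\mathsf{cnt}(X,I)&\leftarrow\mathbf Kz(X),\ \mathbf K\,\mathsf{one}(I).\\
\mathbf K\,\mathsf{cnt}(Y,J)&\leftarrow\mathbf K\,\mathsf{cnt}(X,I),\ \mathbf Kz(Y),\ \mathbf K\,\mathsf{less}(X,Y),\ \mathbf K\,\mathsf{next}(I,J).\\
\mathbf K\,\mathsf{big}&\leftarrow\mathbf K\,\mathsf{cnt}(X,I),\ \mathbf K\,\mathsf{over}(I).
\end{aligned}
$$

A set $Z$ derives $\mathsf{big}$ exactly when $|Z|>L$. By Lemmas 4.1 and 4.2, the rule base is dependable and decides the encoding on ordered databases.

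For a coFewP property, (F1) and (F2) give a polynomially sparse encoding whose formula, on an ordered database, is unsatisfiable exactly when the property holds. On other databases the encoding outputs an unsatisfiable formula. ∎

*Corollary 4.1.* Take a language in FewP ∖ P, represent strings by ordered databases, and apply the construction above to the complement. Computing the well-founded model decides the language. On the other hand, $Z=\emptyset$ is always admissible, and $(T_\emptyset,Q_\emptyset)$ is computable in polynomial time. ∎

*Proposition 4.1.* For a fixed rule base, stability of a pair can be checked in polynomial time. For $j=0,1,\dots$, use (F2) to form a formula whose solutions correspond to the stable pairs with exactly $j$ ground literals outside $Q\setminus T$. Run the assumed algorithm within its time bound, and stop when it returns a valid solution.

The least stable pair has strictly fewer such literals than any other stable pair. So the first satisfiable formula has exactly one solution, and this solution describes the well-founded model. ∎

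### B.7 Proof of Theorem 4.2

**Bounded $f$.** Suppose that $\varphi_D$ always has at most $k$ solutions. Add the clause $x\vee\neg x$ for every variable $x$. The tokens are the consistent sets $\rho$ of at most $k$ literals of $\varphi_D$, with the following requirements.

- The token $\rho$ requires each of its subsets.
- If $|\rho|<k$, then for each clause it requires some token $\rho\cup\{\ell\}$ with $\ell$ in that clause.

For a set $B$ of variables, let $Z[B]$ be the set of tokens in $Z$ whose set of variables is exactly $B$. We let $Z$ derive $\mathsf{big}$ if $|Z[B]|>k$ for some $B$.

No order is needed to define this system. A token is named by every padded $k$-tuple that lists its literals, and each name requires all other names of the same token. The system is then first-order definable from $\varphi_D$. The atom $\mathsf{big}$ needs one rule, with $k+1$ many $z$-atoms and a first-order definable condition on their arguments.

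Let $Z^*$ consist of the tokens contained in some solution. It is admissible, and it is empty exactly when $\varphi_D$ is unsatisfiable. By Lemma 4.1, it remains to show that every admissible $Z$ is contained in $Z^*$.

Fix $\rho\in Z$. For $B\subseteq B'$ with $|B'|\le k$, restriction maps $Z[B']$ onto $Z[B]$, by the requirements for subsets and for the added clauses.

Start with $B=\emptyset$, and add a variable $x$ whenever $|Z[B\cup\{x\}]|>|Z[B]|$. First use only variables of $\rho$, until none qualifies, and call the resulting set $B_0$. Then continue with all variables until none qualifies. Throughout the process,
$$|B|+1\le|Z[B]|\le k ,$$
so $|B|\le k-1$.

For the final $B$, each $\tau\in Z[B]$ has exactly one extension in $Z[B\cup\{x\}]$, for every $x$. These extensions define a total assignment $y_\tau$. For each clause, some token $\tau\cup\{\ell\}$ with $\ell$ in the clause belongs to $Z$, and by uniqueness $y_\tau$ satisfies $\ell$. So $y_\tau$ is a solution.

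Choose $\tau\in Z[B]$ extending $\rho|_{B_0}$, and let $x$ be a variable of $\rho$. The restrictions of $\rho$ and $y_\tau$ to $B_0\cup\{x\}$ both lie in $Z$, and both extend $\rho|_{B_0}$. By the choice of $B_0$, restriction from $Z[B_0\cup\{x\}]$ to $Z[B_0]$ is a bijection, so they are equal. Thus $\rho\subseteq y_\tau$, and $\rho\in Z^*$.

**Unbounded $f$.** Compute $f(0),f(1),\dots,f(n)$ in turn for $n$ steps in total. Let $F(n)$ be the last value obtained, or $1$ if there is none. Let $m(n)$ be the largest $m\le n$ with $m!\le F(n)$. Then $m(n)$ is computable in time polynomial in $n$, tends to infinity, and satisfies $m(n)!\le f(n)$.

Use the schema $\{\le,\mathsf{item}\}$. Suppose that $\le$ linearly orders the constants that are not items, and that there are $n$ of them. Let $\varphi_D$ be the usual CNF formula, with one variable per pair, stating that a relation is a bijection between the items and the first $m(n)$ ordered constants. On other databases let $\varphi_D$ be unsatisfiable.

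By (F1), this is an encoding. The formula has $m(n)!$ solutions if there are exactly $m(n)$ items, and none otherwise. So the encoding is $f$-sparse.

Let $\mathcal P$ be any dependable rule base. Let $v\ge2$ bound its arities and the number of variables in each rule, and choose $n$ with $m=m(n)\ge v$. For $s\in\{m,m+1\}$, let $D_s$ have $n$ ordered constants and $s$ items, where the items occur in no $\le$-fact. Every permutation of the items preserves the ground knowledge base. It therefore fixes the least stable pair.

Say that two ground literals, or two ground rules, have the same *shape* if an injective renaming of items turns one into the other. The permutation-invariant sets of literals are exactly the unions of shapes. A ground literal or rule mentions at most $v\le s$ items, so the same shapes occur for both values of $s$.

For invariant sets $X$ and $X'$, consider the heads of the ground rules whose positive body lies in $X$ and whose negative body avoids $X'$. These heads form an invariant set. Its shapes are determined by the shapes of $X$, of $X'$ and of the rules, independently of $s$. By iteration, $G$ acts on invariant sets in the same way for both databases. Inclusion and consistency of invariant sets also depend only on shapes.

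The invariant stable pairs for $D_m$ and $D_{m+1}$ thus form isomorphic ordered sets, and the isomorphism preserves the value of $q$. The two well-founded models are their least elements, so they give $\mathbf Kq$ the same value. But $\varphi_{D_m}$ is satisfiable and $\varphi_{D_{m+1}}$ is not. Hence $\mathcal P$ does not decide the encoding. ∎
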